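# The Dispersion and the Strong Converse Exponent of Causal Rate-Constrained Sampling of the Wiener Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder watches a Wiener process for $T$ seconds and sends at most $RT$ bits, at times of its choosing, over a noiseless zero-delay link to a decoder that tracks the process. Guo and Kostina showed that if rate and squared error are measured in expectation and $T\to\infty$, the least distortion is $\frac1{6R}$, attained by a sign-of-innovation (SOI) code with a constant threshold. We determine the finite-horizon limit up to a logarithmic remainder. For fixed $R>0$ and $\epsilon\in(0,1)$, the least time-averaged squared error attainable with probability $1-\epsilon$ is
$$\frac1{6R}\left(1+\sqrt{\frac{116}{105\,RT}}\;Q^{-1}(\epsilon)+O\Big(\frac{\log T}{T}\Big)\right).$$
We prove such an expansion, with explicit coefficients, for every locally Lipschitz distortion measure that strictly increases with the magnitude of the error. One SOI code, whose threshold follows the remaining time per remaining bit, attains it for all these measures. The converse places no regularity condition on the sampling times and allows the decoder to exploit silence. For squared error, we also show that the constant-threshold code is strictly suboptimal at second order, and we find the exact strong converse exponent at every distortion below $\frac1{6R}$.

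**Index Terms.** Causal lossy source coding, event-triggered sampling, dispersion, strong converse.

## I. Introduction

### A. System Model

A standard Wiener process $\{W_t\}_{t=0}^T$ is observed causally by an encoder. At stopping times $0\le\tau_1\le\dots\le\tau_N\le T$, the encoder emits binary codewords $U_i$ of lengths $\ell_i\ge1$. They reach the decoder instantly and without error. The decoder forms an estimate $\hat W_t$ from the codewords and time stamps received by time $t$. For a distortion measure $\mathsf d$, the realized distortion is
$$d_T=\frac1T\int_0^T\mathsf d(W_t-\hat W_t)\,dt .$$
We impose a hard bit budget and an excess-distortion constraint:
$$\sum_{i=1}^N\ell_i\le RT\ \text{ a.s.},\qquad \mathbb P[d_T>d]\le\epsilon. \tag{1}$$
The goal is the best tradeoff among $R$, $d$, $T$ and $\epsilon$.

### B. Literature Review

Guo and Kostina [1] introduced this model with squared error and with both constraints in expectation. They proved that the distortion-rate function is $\frac1{6R}$, and that it is attained by sending the sign of the innovation whenever its magnitude reaches $1/\sqrt R$. In [2], they extended the optimality of SOI codes to a class of continuous Markov processes, over finite and infinite horizons. Both papers concern mean-square error and assume that the sampling times have conditional densities. In [2], those times must also satisfy a Markov condition.

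Åström and Bernhardsson [3] had earlier compared threshold and periodic sampling. Rabi, Moustakides and Baras [4] minimized mean-square error under a hard budget of samples, for a decoder that holds the last sample. Their thresholds depend on the remaining time and budget, an idea that our code also uses. A general decoder need not hold the last sample, since silence can be informative; see [5] for a recent example. Hajek, Mitzel and Yang [6] and Lipsa and Martins [7] handled such decoders for expected costs by majorization, as does [2].

Three lines of work go beyond expected cost in related control problems. Cai, Rosenbaum and Tankov [8] proved first-order lower bounds in probability for trackers that pay for every movement. Mandl and Romera Ayllón [9] bounded the asymptotic distribution of the cost in finite-state controlled Markov processes. Dutta and Singh [10] obtained a threshold structure for discrete-time scheduling with an exponential cost.

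Second-order expansions for non-causal block codes are due to Ingber and Kochman [11] and Kostina and Verdú [12] for memoryless sources, and to Tian and Kostina [13] and Tasci and Kostina [14] for Gaussian sources with memory. Those codes carry no information in their timing. We know of no earlier second-order term or exponent for the model of [1].

### C. Contribution

Theorem 1 gives the least distortion compatible with (1), up to $O(\frac{\log T}{T})$ for fixed $R$ and $\epsilon$, for the distortion measures of Definition 1. For squared error, Proposition 1 shows that the code of [1] does not attain this limit, and Theorem 2 gives the exact strong converse exponent. Theorem 3 recovers the main theorem of [1] without its regularity assumptions, extends it to the same distortion measures, and adds an almost-sure converse.

The converses rest on a sharp bound for exponential moments of the net gain from one codeword. For positive exponents, we use the rearrangement method of [6], [7]. The dispersion also requires negative exponents, for which we use a weighted majorization order.

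### D. Paper Organization

Section II defines the codes and their fundamental limits. Section III states the results, and Section IV proves them. The Appendix proves the lemmas and Proposition 1.

### E. Notations

$Q$ is the standard Gaussian tail function, ${}_1F_1$ is Kummer's function, and logarithms are natural. We write $x\wedge y=\min\{x,y\}$ and $x^+=\max\{x,0\}$. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $\mathsf d$ and $R$.

## II. Distortion-Rate Functions

### A. Encoding and Decoding Policies

Throughout, $W$ is a Wiener process with respect to a filtration $\{\mathcal F_t\}$ satisfying the usual conditions, with $W_0=0$ and $\tau_0=0$.

**Definition 1.** A distortion measure $\mathsf d:\mathbb R\to[0,\infty)$ is *admissible* if it is even, locally Lipschitz, strictly increasing on $[0,\infty)$, and $\mathsf d(0)=0$.

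**Definition 2.** A *causal code* consists of:

1. nondecreasing stopping times $\tau_i\in[0,\infty]$;
2. nonempty $\mathcal F_{\tau_i}$-measurable binary codewords $U_i$;
3. an estimate $\hat W_t$ that on $[\tau_i,\tau_{i+1})$ is a Borel function of $t$, of $(U_j,\tau_j)_{j\le i}$, and of $\mathcal F_0$-measurable common randomness.

It is an $(R,d,T,\epsilon)$ code if (1) holds with $N=\#\{i\ge1:\tau_i\le T\}$.

**Definition 3.** Let $n=\lfloor RT\rfloor$, and let $b<n$ be a positive integer. The *paced SOI code with reserve $b$* uses, while $i<n-b$ and $\tau_i<T$,
$$M_i=\frac{T+2b/R-\tau_i}{n-i},\qquad \tau_{i+1}=\inf\{t\ge\tau_i:|W_t-W_{\tau_i}|\ge\sqrt{M_i}\}. \tag{2}$$
The one-bit codeword $U_{i+1}$ is the sign of $W_{\tau_{i+1}}-W_{\tau_i}$. The decoder knows $M_i$, so it recovers each sample exactly and holds it.

### B. Operational Limits

Let $D(R,T,\epsilon)$ be the infimum of $d$, and $\epsilon^*(R,d,T)$ the infimum of $\epsilon$, over $(R,d,T,\epsilon)$ codes. As in [1], let $D^{\rm op}(R)$ be the limit superior, as $T\to\infty$, of the infimum of $\mathbb E[d_T]$ subject to $\mathbb E[\sum_{i\le N}\ell_i]\le RT$.

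With $g=\int_0^1\mathsf d(y/\sqrt R)\,dy$, define
$$D(R)=2\int_0^1(1-y)\,\mathsf d(y/\sqrt R)\,dy,$$
$$V(R)=8\int_0^1(1-y)\left(\int_0^y\big(g-\mathsf d(z/\sqrt R)\big)dz\right)^2dy .$$
For squared error, $D(R)=\frac1{6R}$ and $V(R)=\frac{29}{945R^2}=\frac{116}{105}D(R)^2$. For absolute error, $D(R)=\frac1{3\sqrt R}$ and $V(R)=\frac1{30R}$.

## III. Main Results

**Theorem 1.** Fix an admissible $\mathsf d$ and $R>0$. There are constants $C,c_0>0$ such that, whenever $RT\ge2$, $\epsilon\in(0,1)$ and
$$L\triangleq\log\frac{RT}{\epsilon(1-\epsilon)}\le c_0RT,$$
we have
$$\left|D(R,T,\epsilon)-D(R)-\sqrt{\frac{V(R)}{RT}}\,Q^{-1}(\epsilon)\right|\le\frac{CL}{RT}. \tag{3}$$
The upper bound is attained by the paced SOI code with reserve $b=\lceil C_0L\rceil$, where $C_0$ is an absolute constant.

*Proof.* Sections IV-B and IV-C.

The code does not depend on $\mathsf d$. Since (3) is uniform in $\epsilon$, it also identifies the leading correction to $D(R)$ when $\epsilon$ tends to $0$ or $1$ subexponentially in $T$.

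A constant threshold does not reach (3), even after tuning on the scale $T^{-1/2}$.

**Proposition 1.** Let $\mathsf d(y)=y^2$, and fix $R>0$, $\epsilon\in(0,1)$ and $w\in\mathbb R$. Consider the SOI code that uses the squared threshold $(1+w/\sqrt{RT})/R$ until its $\lfloor RT\rfloor$ bits are spent. At
$$d=D(R)+\sqrt{V(R)/(RT)}\,Q^{-1}(\epsilon)+o(T^{-1/2}),$$
it has $\liminf_{T\to\infty}\mathbb P[d_T>d]>\epsilon$. For $w=0$, the threshold of [1], this limit inferior is also at least $\frac12$.

*Proof.* Appendix D.

**Theorem 2.** Let $\mathsf d(y)=y^2$, $R>0$ and $0<d<\frac1{6R}$. For $0<s<1$, put
$$\Lambda(s)=-\log\min_{z\ge0}e^{-z/2}\,{}_1F_1\!\left(\tfrac{1-s}4;\tfrac12;z\right).$$
For all $T>0$ and $s\in(0,1)$,
$$1-\epsilon^*(R,d,T)\le\exp\Big(-\frac{s^2T}{8d}+(RT+1)\Lambda(s)\Big). \tag{4}$$
This bound is exponentially tight:
$$\lim_{T\to\infty}-\frac1T\log\big(1-\epsilon^*(R,d,T)\big)=\max_{0<s<1}\Big\{\frac{s^2}{8d}-R\Lambda(s)\Big\}>0. \tag{5}$$

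*Proof.* Section IV-D.

As $R\to0$, (5) tends to $\frac1{8d}$, the classical $L^2$ small-ball exponent of the Wiener process.

**Theorem 3.** Let $\mathsf d$ be admissible and $R>0$.

(i) Every causal code with $\mathbb E[\sum_{i\le N}\ell_i]\le RT$ has $\mathbb E[d_T]\ge D(R+1/T)$. Moreover, $D^{\rm op}(R)=D(R)$.

(ii) For every causal code on $[0,\infty)$, almost surely,
$$\limsup_{T\to\infty}\frac1T\sum_{i\ge1:\,\tau_i\le T}\ell_i\le R\quad\Longrightarrow\quad\liminf_{T\to\infty}d_T\ge D(R).$$

*Proof.* Section IV-E.

## IV. Proofs of the Main Results

### A. Cycles and Their Gains

Replace $W_t$ by $\sqrt R\,W_{t/R}$, the horizon by $RT$, and $\mathsf d(y)$ by $\mathsf d(y/\sqrt R)$. We may thus take $R=1$, and we write $D=D(1)$ and $V=V(1)$. Put
$$c(y)=g-\mathsf d(|y|\wedge A),$$
where $A=2$, except in Section IV-D, where $A$ may be larger. The function $c$ is bounded, Lipschitz, even, nonincreasing in $|y|$, and negative for $|y|\ge1$.

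A *cycle* consists of a Wiener process $B$ in a filtration $\{\mathcal G_t\}$, a $\mathcal G_0$-measurable Borel path $m$, and a bounded stopping time $\tau$. Its *gain* is $G_\tau$, where
$$G_t=\int_0^tc(B_s-m(s))\,ds .$$
The part of a cycle between two stopping times is again a cycle. Conditioning on an event in $\mathcal G_0$ also gives a cycle. Hence any bound valid for all cycles holds conditionally on $\mathcal G_0$.

Each interval $[\tau_i\wedge T,\tau_{i+1}\wedge T]$ of a causal code is a cycle, because the path that the decoder will follow during silence is known at the start of the interval. If $N\le n$, the total gain $S$ of the first $n+1$ cycles satisfies
$$S=\int_0^Tc(W_t-\hat W_t)\,dt\ge(g-d_T)T. \tag{6}$$

Let $q_\kappa$ solve
$$q_\kappa'=2c+\kappa q_\kappa^2,\qquad q_\kappa(0)=0. \tag{7}$$
When $q_\kappa$ has a first positive zero $a(\kappa)$, define
$$\Gamma(\kappa)=\int_0^{a(\kappa)}q_\kappa(y)\,dy>0,\qquad K(\kappa)=\kappa\Gamma(\kappa).$$
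The function $q_0$ is positive on $(0,1)$, with simple zeros at $0$ and $1$. So $a(\kappa)$ exists and is $C^1$ near $\kappa=0$. There $\Gamma'=\int_0^{a(\kappa)}\partial_\kappa q_\kappa$, and hence $\Gamma$ is $C^2$. Since $\partial_\kappa q_\kappa(y)|_{\kappa=0}=\int_0^yq_0^2$,
$$\Gamma(0)=g-D,\qquad\Gamma'(0)=V/2>0. \tag{8}$$
Write $\mathsf C_\kappa(X)=\frac1\kappa\log\mathbb E[e^{\kappa X}]$ and $\mathsf C_0(X)=\mathbb E[X]$.

**Lemma 1.** Let $\xi$ be the exit time of $B$ from $(-a,a)$, and let $G=\int_0^\xi c(B_t)\,dt$. If $q_\kappa$ exists on $[0,a]$, then $\mathsf C_\kappa(G)=\int_0^aq_\kappa$. For $a=1$, the variable $G$ has mean $\Gamma(0)$ and variance $V$.

*Proof.* Appendix A.

**Lemma 2.** There is $\kappa_0>0$ such that every cycle satisfies $\mathsf C_\kappa(G_\tau)\le\Gamma(\kappa)$ for $|\kappa|\le\kappa_0$. The same holds for every $\kappa>0$ for which $a(\kappa)$ exists.

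*Proof.* Appendix B.

The next lemma extends this bound to bounded functions that are only locally close to an exponential.

**Lemma 3.** There are $\kappa_1\in(0,\kappa_0/2]$, $\eta_0>0$ and $C$ with the following property. Let $|\kappa|\le\kappa_1$ and $0<\eta\le\eta_0$. Let $u$ be a bounded function with $u'>0$ and $\log u'$ Lipschitz, such that almost everywhere
$$|(\log u')'(y)|\le\kappa_1,\qquad|(\log u')'(y)-\kappa|\le\eta(1+|y|).$$
Then every cycle satisfies $\mathbb E[u(G_\tau)]\le u(\Gamma(\kappa)+C\eta)$.

*Proof.* Appendix C.

In the setting of Theorem 1, $e^{-L}=\epsilon(1-\epsilon)/T$. The standard bounds $|(Q^{-1})'(z)|\le C/(z(1-z))$ and $Q(t)\le e^{-t^2/2}$, $t\ge0$, give
$$Q^{-1}(\epsilon\pm e^{-L})=Q^{-1}(\epsilon)+O(1/T),\qquad Q^{-1}(\epsilon)^2\le2L. \tag{9}$$

### B. Proof of Theorem 1: Converse

We remove the cycles one at a time, as in Lindeberg's method. The test function is the signed-root Gaussian tail familiar from saddlepoint approximations.

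*The test function.* Choose $\kappa_2\in(0,\kappa_1/2]$ so that $\Gamma'>0$ and $K''>0$ on $[-\kappa_2,\kappa_2]$. For $\rho\in\mathbb R$, let
$$I(\rho)=\max_{|\kappa|\le\kappa_2}\{\kappa\rho-K(\kappa)\},\qquad\psi(\rho)=\operatorname{sgn}(\rho-\Gamma(0))\sqrt{2I(\rho)} .$$
The maximizer $\kappa(\rho)=I'(\rho)$ is Lipschitz, and it is constant on each side of a bounded interval. Inside that interval, $I=\kappa^2\Gamma'(\kappa)$, so $\psi'=(2\Gamma'(\kappa(\rho)))^{-1/2}$. Outside it, $\psi'=\kappa_2/|\psi|$.

Thus $\psi$ is an increasing bijection of $\mathbb R$, and $\log\psi'$ is Lipschitz. Its inverse grows quadratically, so (8) gives
$$\psi^{-1}(s)=\Gamma(0)+\sqrt V\,s+O(s^2)\quad\text{uniformly on }\mathbb R. \tag{10}$$
Define
$$F(k,x)=Q\big(\sqrt k\,\psi(x/k)\big).$$

Along a level curve of $F$, with $\rho=x/k$, differentiation gives
$$\frac{dx}{dk}=\Gamma(\kappa(\rho)),\qquad\frac{d\rho}{dk}=\frac{\Gamma(\kappa(\rho))-\rho}{k}.$$
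Since $\kappa(\rho)$ varies only on a bounded interval, the slope $dx/dk$ changes by $O(1/k)$ on $[k,k+1]$. Therefore, uniformly in $z$,
$$F(k,z)=F\big(k+1,\;z+\Gamma(\kappa(z/k))+O(1/k)\big). \tag{11}$$

*Removing one cycle.* For $u(y)=F(k,x-y)$, we have
$$(\log u')'(y)=\kappa\big((x-y)/k\big)+O(1/k).$$
So there is an integer $k_0$ such that Lemma 3 applies for all $k\ge k_0$ and all $x$, with $\kappa=\kappa(x/k)$ and $\eta=C/k$. Together with (11), it yields
$$\mathbb E[F(k,x-G_\tau)]\le F(k+1,x-C/k). \tag{12}$$
By continuity in $x$, the conditional form of (12) also holds for $\mathcal G_0$-measurable $x$.

*Conclusion.* Take an $(1,d,T,\epsilon)$ code. Put $n=\lfloor T\rfloor$ and $n_1=n+1+k_0$. Applying (12) to its $n+1$ cycles, from last to first, gives
$$\mathbb E[F(k_0,z-S)]\le F(n_1,z-C\log T).$$
Choose $z=(g-d)T-L/\kappa_2$. By (6), $z-S\le-L/\kappa_2$ with probability at least $1-\epsilon$. Since $K(-\kappa_2)<0$, we have $I(\rho)\ge-\kappa_2\rho$, and so $F(k_0,-L/\kappa_2)\ge1-e^{-L}$. Consequently,
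$$1-\epsilon-e^{-L}\le F\big(n_1,(g-d)T-CL\big).$$
With $t=Q^{-1}(\epsilon+e^{-L})$, (10) turns this into
$$(g-d)T-CL\le n_1\Gamma(0)-\sqrt{Vn_1}\,t+Ct^2 .$$
By (8) and (9), $dT\ge DT+\sqrt{VT}\,Q^{-1}(\epsilon)-CL$. ∎

### C. Proof of Theorem 1: Achievability

Use (2), and put $n_2=n-b$. Once $C_0$ is fixed, a small $c_0$ ensures $|M_0-1|\le3b/n\le\frac14$.

For the analysis, continue (2) past time $T$. Let $\nu$ be the first $i\le n_2$ with $|M_i-1|>\frac12$, and let $\nu=\infty$ if there is none. From index $\nu$ on, use threshold $1$. This does not alter the code on the event $\mathcal A=\{\nu>n_2\}$.

Rescale each segment between samples to unit threshold. By the strong Markov property, this gives i.i.d. Wiener paths $B^{(i)}$ stopped at their exit times $\xi_i$ from $(-1,1)$. The $\xi_i$ have mean $1$ and a finite exponential moment. For $i<\nu\wedge n_2$, write $k=n-i-1\ge b$ and $\mu=M_i-1$. Then
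$$M_{i+1}=M_i-M_i(\xi_{i+1}-1)/k. \tag{13}$$

*The bits last until $T$.* By (13), $M_{i\wedge\nu}$ is a martingale. Its increments have conditional moment generating function at most $e^{Cs^2/k^2}$ for $|s|\le k/C$, with $C$ absolute. Also, $\sum_{k\ge b}k^{-2}\le2/b$. Chernoff's bound, with $|s|$ a small multiple of $b$, gives $\mathbb P[\mathcal A^c]\le2e^{-b/C}$. Choose $C_0$ so that this is at most $e^{-L}/3$.

On $\mathcal A$, we have $\tau_{n_2}=T+2b-bM_{n_2}\in[T,T+2b]$, and the error stays below $A$. Define
$$H_i(M)=M\int_0^{\xi_i}c\big(\sqrt M B^{(i)}_t\big)dt,\qquad Z_i=H_i(1)-H_i(M_{i-1}).$$
Then, on $\mathcal A$,
$$Td_T\le g(T+2b)-\sum_{i\le n_2}H_i(1)+\sum_{i\le n_2}Z_i. \tag{14}$$

*Pacing costs $O(L)$.* Let $\mathbb E_i$ denote expectation given $\mathcal F_{\tau_i}$. For $i<\nu\wedge n_2$, the Lipschitz property gives $|Z_{i+1}|\le C|\mu|\xi_{i+1}$. Lemma 1 and $q_0(1)=0$ give
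$$\mathbb E_i[Z_{i+1}]=\int_{\sqrt{M_i}}^1q_0\le C_2\mu^2$$
for some constant $C_2$. Set
$$Y_i=\sum_{j\le i}Z_j+(C_2+1)(n-i)(M_i-1)^2 .$$
Then $Y_0\le Cb$. Expanding the square with (13),
$$Y_{i+1}-Y_i\le-\mu^2+\zeta+C(\xi_{i+1}-1)^2/k,$$
where $\mathbb E_i[\zeta]=0$ and $|\zeta|\le C|\mu|(1+\xi_{i+1})$.

Fix a sufficiently small constant $s>0$. Then $\mathbb E_i[e^{2s\zeta}]\le e^{Cs^2\mu^2}\le e^{2s\mu^2}$. On $\{\nu>i+1\}$, (13) forces $|\xi_{i+1}-1|\le2k$. The inequality $e^x\le1+xe^x$ gives
$$\mathbb E\big[e^{2sC(\xi_1-1)^2/k};\,|\xi_1-1|\le2k\big]\le1+\frac{2sC}k\,\mathbb E\big[(\xi_1-1)^2e^{4sC|\xi_1-1|}\big].$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_i\big[e^{s(Y_{i+1}-Y_i)};\,\nu>i+1\big]\le1+C/k .$$
Hence $\mathbb E[e^{sY_{n_2}};\mathcal A]\le e^{Cb}n^C$, and Markov's inequality gives
$$\mathbb P\Big[\mathcal A,\ \sum_{i\le n_2}Z_i>CL\Big]\le e^{-L}/3. \tag{15}$$

*The main term.* The $H_i(1)$ are i.i.d. with mean $\Gamma(0)$, variance $V$, and a moment generating function finite near zero. For such variables, the Komlós–Major–Tusnády theorem [15] provides a coupling with a standard Gaussian $\mathsf N$ such that, for all $z>0$,
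$$\mathbb P\Big[\Big|\sum_{i\le n_2}H_i(1)-n_2\Gamma(0)-\sqrt{Vn_2}\,\mathsf N\Big|>C\log n_2+z\Big]\le Ce^{-z/C}.$$
Thus, except with probability $\epsilon-\frac23e^{-L}$,
$$\sum_{i\le n_2}H_i(1)\ge n_2\Gamma(0)-\sqrt{Vn_2}\,Q^{-1}(\epsilon-e^{-L})-CL .$$
The three exceptional probabilities sum to at most $\epsilon$. Outside the exceptional events, (14), (15), (8) and (9) give $Td_T\le DT+\sqrt{VT}\,Q^{-1}(\epsilon)+CL$. ∎

### D. Proof of Theorem 2

*Evaluating $K$.* Put $\kappa=\frac92s^2$, and first solve (7) with $c(y)=\frac13-y^2$. For $s=1$, the solution is $\frac23y$. For $s<1$, comparison gives $q_\kappa\le\frac23y$, so $q_\kappa'\le\frac23-2(1-s^2)y^2$ as long as $q_\kappa\ge0$. Therefore $a=a(\kappa)$ exists, and we take $A>a$.

We have $c(a)<0$, since otherwise $q_\kappa$ would increase on $[0,a]$. So the zero is simple, and $K$ is $C^1$ on $(0,\frac92)$. As $s\uparrow1$, $q_\kappa\to\frac23y$ locally in $C^1$, so $K(\kappa)\to\infty$.

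On $[0,a]$, the function $f(y)=\exp(-\kappa\int_0^yq_\kappa)$ solves
$$f''=(9s^2y^2-3s^2)f,\qquad f(0)=1,\quad f'(0)=0.$$
The solution is $e^{-z/2}{}_1F_1(\frac{1-s}4;\frac12;z)$ with $z=3sy^2$. It decreases on $[0,a]$, and it is convex and increasing afterwards. Hence $K(\kappa)=\Lambda(s)$.

*Converse.* Brownian scaling turns $(T,d)$ into $(\frac T{6d},\frac16)$ and preserves the budget $n=\lfloor RT\rfloor$. By (6), meeting the distortion threshold then requires $S\ge\frac T{36d}$. Lemma 2 gives $\mathbb E[e^{\kappa S}]\le e^{(n+1)K(\kappa)}$, and Markov's inequality proves (4).

*Achievability.* Put $\rho=\frac1{36Rd}>\frac16=\Gamma(0)$. The right side of (5) is $RK^*(\rho)$, where
$$K^*(\rho)=\sup_{0<\kappa<9/2}\{\kappa\rho-K(\kappa)\}.$$
The supremum is positive and is attained at an interior $\kappa$, where $K'(\kappa)=\rho$.

Use the SOI code with constant threshold $a=a(\kappa)$. By Lemma 1, the cumulant generating function of its gain $G$ is $\tilde\kappa\int_0^aq_{\tilde\kappa}$ for $\tilde\kappa$ near $\kappa$. Because $q_\kappa(a)=0$, this function has the same value and derivative as $K$ at $\kappa$. So $G$ has mean $\rho$ under the law tilted by $e^{\kappa G-K(\kappa)}$.

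Under that law, the path has bounded drift (Appendix A). Its duration and its integrated squared error therefore have finite means $\bar\xi>0$ and $\bar J$, with $\bar\xi/3-\bar J=\rho$. It follows that
$$\frac{\bar J}{\bar\xi^2}=\frac1{3\bar\xi}-\frac\rho{\bar\xi^2}\le\frac1{36\rho}=Rd. \tag{16}$$

Consider the event that the average duration and average distortion of $n$ sampling intervals are within $\delta$ of $\bar\xi$ and $\bar J$. Its tilted probability tends to $1$. Its original probability is therefore at least $e^{-n(K^*(\rho)+O(\delta))}$ for large $n$.

Rescale the code so that time $n(\bar\xi-\delta)$ becomes $T$. On this event, (16) gives
$$d_T\le\frac Tn\cdot\frac{\bar J+\delta}{(\bar\xi-\delta)^2}\le d+O(\delta)+o(1).$$
Apply this construction with $d'<d$ in place of $d$. Let $\delta\downarrow0$ and then $d'\uparrow d$. Since $K^*$ is continuous, (5) follows. ∎

### E. Proof of Theorem 3

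(i) Normalize the rate $R+1/T$ to $1$, so that $\mathbb E[N]+1\le T$. Apply Lemma 2 with $\kappa=0$ on each event $\{\tau_i\le T\}$ and sum over $i\ge0$:
$$(g-\mathbb E[d_T])T\le\Gamma(0)(\mathbb E[N]+1)\le(g-D)T .$$
This is the lower bound.

For the SOI code with threshold $1/\sqrt R$, let $N_t$ count the samples up to time $t$. The process $N_t/R+(W_t-\hat W_t)^2-t$ is a martingale, so $\mathbb E[N]\le RT$. Lemma 1 and the renewal-reward theorem give $\mathbb E[d_T]\to D(R)$. Since $D(\cdot)$ is continuous, $D^{\rm op}(R)=D(R)$.

(ii) Take $R'>R$ and $d<D(R')$, and normalize $R'$ to $1$. By (6) and Lemma 2,
$$\mathbb P[N\le T,\ d_T\le d]\le\exp\big(-\kappa(g-d)T+(T+1)\kappa\Gamma(\kappa)\big).$$
For small $\kappa>0$, this decays exponentially in $T$. Apply the Borel–Cantelli lemma at integer $T$, and pass to real $T$ using the monotonicity of $Td_T$. Then let $d\uparrow D(R')$ and $R'\downarrow R$ along sequences. ∎

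## V. Conclusion

Under a hard bit budget, one-bit SOI codewords remain optimal through second order for every admissible distortion measure, once the threshold is paced by the remaining budget. The converses use only the number of codewords. They therefore remain valid if each codeword reveals the entire past of the source.

We have not determined the exact third-order term in (3), nor the exact exponent of $\epsilon^*(R,d,T)$ for $d>D(R)$.

## Appendix

### A. Proof of Lemma 1

The function $\phi(y)=\int_{|y|}^aq_\kappa$ satisfies $\frac12\phi''+\frac\kappa2\phi'^2+c=0$ on $[-a,a]$. Itô's formula gives
$$G-\phi(0)=\int_0^\xi\phi'(B_t)\,dB_t-\frac\kappa2\int_0^\xi\phi'(B_t)^2dt .$$
For $\kappa=0$, take expectations. For $\kappa\ne0$, $e^{\kappa(G-\phi(0))}$ is the Girsanov density of the bounded drift $\kappa\phi'$. It has mean $1$, because the drifted process also leaves $(-a,a)$ almost surely. For $a=1$, expanding $\kappa\int_0^1q_\kappa$ at $\kappa=0$ gives the mean and the variance. ∎

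### B. Proof of Lemma 2

The case $\kappa=0$ follows by letting $\kappa\downarrow0$, so assume $\kappa\ne0$.

*Step 1: Discretization.* By clipping and mollifying $m$ and using bounded convergence, we may assume that $m$ is continuous. Then $G_\tau$ is the bounded limit, as $h\to0$, of $S_{\lceil\tau/h\rceil}$, where
$$S_j=h\sum_{l<j}c(B_{lh}-m(lh)).$$
Let $P_h$ denote convolution with the $\mathcal N(0,h)$ density, and put
$$\mathcal T_x\phi=\Big(hc(\cdot-x)+\frac1\kappa\log P_he^{\kappa\phi}\Big)^+ .$$
Choose a deterministic $j^*=O(1/h)$ with $\tau\le j^*h$. Set $\phi_{j^*}=0$ and $\phi_j=\mathcal T_{m(jh)}\phi_{j+1}$. These functions are continuous, nonnegative and compactly supported, and $\frac1\kappa e^{\kappa(S_j+\phi_j(B_{jh}))}$ is a supermartingale. By optional stopping, it suffices to prove that, uniformly in $m$,
$$\limsup_{h\to0}\ \sup_y\phi_0(y)\le\Gamma(\kappa). \tag{17}$$

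*Step 2: Rearrangement facts.* Consider continuous functions that tend to their finite infimum at $\pm\infty$. Let $f^*$ be the symmetric nonincreasing rearrangement of $f$. For symmetric nonincreasing $f_1$, write $f\prec f_1$ if $\int_{-r}^rf^*\le\int_{-r}^rf_1$ for all $r>0$. The Riesz and Hardy–Littlewood inequalities [16, Ch. 3] and the basic properties of weak majorization [17] show that $f\prec f_1$ implies:

- (R1) $P_hf\prec P_hf_1$.
- (R2) $\Psi(f)\prec\Psi(f_1)$ for nondecreasing convex $\Psi$.
- (R3) For symmetric nonincreasing $f_2$, $f+f_2(\cdot-x)\prec f_1+f_2$. If all three functions are nonnegative, also $f\,f_2(\cdot-x)\prec f_1f_2$.

Write $a=a(\kappa)$ and $\Gamma=\Gamma(\kappa)$, and define
$$\bar\phi(y)=\int_{|y|\wedge a}^aq_\kappa,\qquad v=e^{\kappa\bar\phi}.$$
Then $0\le\bar\phi\le\Gamma$, and $v'$ is Lipschitz. Also, $\frac12v''=-\kappa cv$ on $(-a,a)$, and $v''=0$ outside.

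*Step 3: The case $\kappa>0$.* Since $2c(a)=q_\kappa'(a)\le0$, we have $\frac12v''\le-\kappa cv$ almost everywhere. The function $cv$ is Lipschitz, so
$$P_hv-v=\int_0^hP_t\big(\tfrac12v''\big)\,dt\le-\kappa hcv+O(h^{3/2}).$$
Hence $e^{\kappa hc}P_hv\le e^{O(h^{3/2})}v$. If $e^{\kappa\phi}\prec\alpha v$ with $\alpha\ge1$, then (R1), (R3) and (R2) give $e^{\kappa\mathcal T_x\phi}\prec\alpha e^{O(h^{3/2})}v$. Starting from $1\prec v$, we obtain $e^{\kappa\phi_0}\prec e^{O(\sqrt h)}v$. Letting $r\downarrow0$ in the definition of $\prec$ proves (17).

*Step 4: A weight for $\kappa=-\theta<0$.* Replace $c$ throughout by the larger function $c(|y|\wedge a)$. This only increases the gain and leaves $\Gamma$ unchanged. Put $\gamma=-c(a)$ and $\iota=1\{|y|>a\}$.

Let $\beta$ solve
$$\beta'=\beta^2+2\theta(2g-c),\qquad\beta(0)=0.$$
For small $\theta$, it exists on $[0,a]$ and is $O(\theta)$. Since $c\le g$, we have $\beta'\ge2\theta g\ge\theta q_\kappa'$. Thus $\beta\ge\theta q_\kappa$ and $\beta(a)>0$. Define
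$$\chi(y)=\exp\Big(-\int_0^{|y|}\beta(z\wedge a)\,dz\Big),\qquad p=v\chi,\qquad\lambda=\tfrac12\beta(a)^2+2\theta g .$$
The weight $p$ is positive, integrable, symmetric and nonincreasing in $|y|$. Almost everywhere,
$$\frac{v''}{2v}=\theta(c+\gamma\iota),\qquad\frac{\chi''}{2\chi}=\frac{v''}{2v}-2\theta g+\lambda\iota. \tag{18}$$
As $\theta\to0$, we have $\lambda\to0$ and $\gamma\to\mathsf d(1)-g>0$. Choose $\kappa_0$ so that
$$\lambda\Gamma\le\gamma\quad\text{for }0<\theta\le\kappa_0. \tag{19}$$

Fix such a $\theta$; the remaining constants may depend on it. Convolve $\bar\phi$, $\log\chi$ and $\iota$ with a smooth symmetric unimodal density supported on $[-\omega,\omega]$. Keep the same names, with $v=e^{-\theta\bar\phi}$ and $p=v\chi$. The stated properties of $p$ and the bound $0\le\bar\phi\le\Gamma$ are preserved. Because the original $(\log v)'$, $(\log\chi)'$ and $c$ are bounded and Lipschitz, (18) now holds everywhere up to $O(\omega)$.

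Put $\tilde\chi=(1-h\lambda\iota)\,p/P_hv$. All derivatives of positive order of $\log v$, $\log\chi$ and $\iota$ are bounded. So for $h$ small enough in terms of $\omega$, Taylor expansion and (18) give, uniformly on $\mathbb R$,
$$hc-\frac1\theta\log P_hv=\bar\phi-h\gamma\iota+O(\omega h), \tag{20}$$
$$vP_h\tilde\chi=\big(1-2\theta gh+O(\omega h)\big)\,p. \tag{21}$$

*Step 5: The weighted order is preserved.* For $w\in[0,1]$, say that $\phi\ge0$ has property $\mathsf H(w)$ if $\delta=\phi^*-\bar\phi-w$ satisfies
$$\int_{-r}^rp\,\delta\le0\quad\text{for all }r>0 .$$
Letting $r\downarrow0$ shows that $\sup\phi\le\Gamma+w$, and hence $-\Gamma-1\le\delta\le\Gamma$. We claim that $\mathcal T_x\phi$ then has property $\mathsf H(w+O(\omega h))$.

Let $f=hc-\frac1\theta\log P_he^{-\theta\phi^*}$, which is symmetric and nonincreasing. Apply (R1) to $-e^{-\theta\phi}$, then (R2) with $\Psi(z)=-\frac1\theta\log(-z)$, then (R3) and (R2). This gives
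$$\mathcal T_x\phi\prec f^+. \tag{22}$$

Put $\Delta=P_h(v\delta)/P_hv\le\Gamma$. Jensen's inequality, (20) and (19) give
$$f-\bar\phi-w\le\Delta-h\gamma\iota+O(\omega h)\le(1-h\lambda\iota)\Delta+O(\omega h). \tag{23}$$

Let $\zeta_r=P_h(\tilde\chi1_{[-r,r]})/P_h\tilde\chi$. Then $\zeta_r(y)$ is the probability of $[0,r]$ under the density on $z\ge0$ proportional to $\tilde\chi(z)e^{-z^2/(2h)}\cosh(yz/h)$. This family has a monotone likelihood ratio in $|y|$. So $\zeta_r$ is symmetric and nonincreasing, and $\mathsf H(w)$ implies $\int\zeta_rp\delta\le0$.

By the symmetry of $P_h$,
$$\int\zeta_r\,vP_h\tilde\chi=\int_{-r}^r\tilde\chi P_hv\le\int_{-r}^rp .$$
Using that symmetry again, together with (21) and the boundedness of $\delta$,
$$\int_{-r}^rp\,(1-h\lambda\iota)\Delta=\int\zeta_r\,(vP_h\tilde\chi)\,\delta\le O(\omega h)\int_{-r}^rp .$$
With (23), this shows that for all $r$,
$$\int_{-r}^rpf\le\int_{-r}^rp\,(\bar\phi+w+C\omega h).$$
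The set $\{f>0\}$ is a centered interval, and the integrand on the right is nonnegative. So the same inequality holds with $f^+$ in place of $f$. Since $p$ is symmetric and nonincreasing, (22) transfers it to $(\mathcal T_x\phi)^*$. This proves the claim.

The zero function has property $\mathsf H(0)$. Over $j^*=O(1/h)$ steps, $w$ grows only to $O(\omega)$, which is below $1$ for small $\omega$. Hence $\sup\phi_0\le\Gamma+O(\omega)$. Letting $h\to0$ and then $\omega\to0$ proves (17). ∎

### C. Proof of Lemma 3

The difficulty is that a cycle may have rare, very negative gains, on which $u$ is far from an exponential. We remove them by stopping early.

Normalize $u(0)=0$ and $u'(0)=1$, and let $e_\kappa(y)=\int_0^ye^{\kappa z}dz$. By Lemma 2, every cycle satisfies
$$\mathbb P[G_\tau>y]\le Ce^{-\kappa_0y}. \tag{24}$$
Hence there is $C_1$ such that $\mathbb E[e_{\kappa_0/2}(G_\tau)^+]\le C_1$ for all cycles. Take $\kappa_1=\min\{\kappa_0/2,\,1/(6C_1)\}$. Since $|(\log u')'|\le\kappa_1$, any stopping times $\sigma\le\sigma'\le\tau$ satisfy
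$$\mathbb E\big[(u(G_{\sigma'})-u(G_\sigma))^+\mid\mathcal G_\sigma\big]\le C_1u'(G_\sigma). \tag{25}$$

For $j\ge0$, define
$$y_j=-j/\kappa_1,\qquad w_j=u'(y_j),\qquad\sigma_j=\tau\wedge\inf\{t:G_t=y_j\},$$
and let $\pi_j=\mathbb P[\sigma_{j+1}<\tau\mid\mathcal G_{\sigma_j}]$. We have
$$u(y_j)-u(y_{j+1})\ge(1-e^{-1})w_{j+1}/\kappa_1\ge3C_1w_{j+1}.$$
Apply (25) on $[\sigma_j,\sigma_{j+1}]$ and on $[\sigma_{j+1},\tau]$. On $\{\sigma_j<\tau\}$, this yields
$$\mathbb E[u(G_\tau)-u(G_{\sigma_j})\mid\mathcal G_{\sigma_j}]\le C_1(w_j-2\pi_jw_{j+1}). \tag{26}$$

Let $j^*=\lfloor\eta^{-1/2}\rfloor$. Let $\nu$ be the first $j<j^*$ with $2\pi_jw_{j+1}>w_j$, or $j^*$ if there is none. Then $\sigma_\nu$ is a stopping time, so $X=G_{\sigma_\nu}$ is the gain of a cycle, and $X\ge y_{j^*}$. Induction on $j$ gives
$$w_j\,\mathbb P[\nu\ge j,\ \sigma_j<\tau]\le2^{-j}. \tag{27}$$
By (26) and (27),
$$\mathbb E[u(G_\tau)]\le\mathbb E[u(X)]+C_12^{-j^*}\le\mathbb E[u(X)]+C\eta .$$

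Next,
$$\big|\mathbb E[u(X)-e_\kappa(X)]\big|\le\int_0^\infty|u'(y)-e^{\kappa y}|\,\mathbb P[X>y]\,dy+\int_{y_{j^*}}^0|u'(y)-e^{\kappa y}|\,\mathbb P[X<y]\,dy .$$
The hypothesis gives $|\log u'(y)-\kappa y|\le\eta(1+|y|)^2$.

For $y>0$, it follows that $|u'(y)-e^{\kappa y}|\le\eta(1+y)^2e^{\kappa_1y}$. So the first integral is $O(\eta)$ by (24).

On $[y_{j^*},0]$, the quantity $\eta(1+|y|)^2$ is bounded, so $|u'(y)-e^{\kappa y}|\le C\eta(1+|y|)^2u'(y)$. For $y\in[y_{j+1},y_j]$, (27) gives $u'(y)\mathbb P[X<y]\le e\,2^{-j}$. So the second integral is also $O(\eta)$.

Finally, Lemma 2 gives $\mathbb E[e_\kappa(X)]\le e_\kappa(\Gamma(\kappa))\le u(\Gamma(\kappa))+C\eta$. Altogether, $\mathbb E[u(G_\tau)]\le u(\Gamma(\kappa))+C\eta$. Since $u'(y)\ge e^{-\kappa_1|y|}$, the lemma follows for small $\eta_0$. ∎

### D. Proof of Proposition 1

Take $R=1$, $n=\lfloor T\rfloor$ and $M=1+w/\sqrt T$. Let $\xi_i$ and $J_i$ be the duration and the integrated squared error of the $i$th sampling interval, rescaled to unit threshold. The vector
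$$(X_1,X_2)=T^{-1/2}\sum_{i\le n}\big(\xi_i-1,\ J_i-\xi_i/6\big)$$
converges in law to a centered Gaussian vector $(\mathsf N_1,\mathsf N_2)$. The limit is nondegenerate, because the support of $(\xi_1,J_1)$ contains $(t,0)$ and $(t,t)$ for every $t>0$.

The last bit is spent at $\tau_n=T+\sqrt T(w+X_1)+o_P(\sqrt T)$. The number of samples taken by time $T\wedge\tau_n$ is $n+O_P(\sqrt T)$. By Kolmogorov's maximal inequality, the distortion accumulated up to that time is
$$M(T\wedge\tau_n)/6+\sqrt T X_2+o_P(\sqrt T).$$
If $\tau_n<T$, the remaining interval adds $(T-\tau_n)^2\int_0^1B_t^2dt$, with $B$ an independent Wiener process. On $\{w+X_1<-\delta\}$, for fixed $\delta>0$, this term is of order $T$, whereas the available margin is $O_P(\sqrt T)$.

Letting $\delta\downarrow0$ and writing $t=\sqrt V\,Q^{-1}(\epsilon)$, we obtain
$$\limsup_{T\to\infty}\mathbb P[d_T\le d]\le\mathbb P[\mathsf N_1\ge-w,\ \mathsf N_2\le t-w/6].$$
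For $w=0$, the right side is at most $\frac12$. For every $w$, this quadrant lies in the half-plane $\{\mathsf N_2-\mathsf N_1/6\le t\}$ and has strictly smaller probability. By Lemma 1, $\xi_1/3-J_1$ has variance $V$, so the half-plane has probability $1-\epsilon$. ∎
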